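# Asymptotically Shortest Control Regions for Platoon Forming with Heterogeneous Autonomous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon-forming algorithms slow autonomous vehicles down inside a control region, so that they can cross an intersection at full speed. Joshi, Boon and Borst call a trajectory *unsuitable* if it starts slowing down upstream of this region, and they simulate how often this happens under exhaustive service. We determine the best exponential rate at which the unsuitable proportion can decay as the regions grow in fixed ratios. We use their arrival and safety model, with two or more conflicting lanes, finitely many vehicle types, load below one, and a condition on time separations that their values satisfy. No controller beats the rate, even with knowledge of all arrivals, and an explicit online controller comes arbitrarily close to it. Exhaustive service never attains more than half of it. With two lanes, the best unsuitable proportion equals, on the exponential scale, the product of the two lanes' proportions under exhaustive service. As the target proportion tends to zero, equal-length regions can therefore be shortened by a factor of 2 in their symmetric scenario, and by a factor between 9.9 and 11.2 in their asymmetric one.

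## 1 Introduction

Autonomous vehicles can be steered so that they reach an intersection at full speed and in tight platoons. This makes good use of the intersection, but it costs road space. All delay has to be absorbed in a control region, and in a city there is little room for one.

Miculescu and Karaman [12] schedule crossings with a polling model and compute trajectories by optimisation. They divert vehicles that cannot enter the region safely, and observe in simulations that this is rare on long roads. Timmerman and Boon [15] solve the trajectory problem in closed form. Joshi, Boon and Borst [8] extend these solutions to cars and trucks under exhaustive service, and show that they keep every vehicle as far forward as the crossing times permit. They also simulate the proportion of unsuitable trajectories, and propose it as a guide for sizing the region.

Since their trajectories are optimal for the given crossing times, any improvement must come from the schedule. Exhaustive service is a natural candidate for the best schedule, because Liu, Nain and Towsley [11] show that it minimises unfinished work in classical polling models. We know of no earlier bound on the unsuitable proportion that covers all controllers.

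The closest results concern ordinary queues. Bertsimas, Paschalidis and Tsitsiklis [1] compute overflow exponents for longest-queue-first service. Stolyar and Ramanan [14] prove large-deviations optimality of largest weighted delay first, and Venkataramanan and Lin [16] do so for policies that minimise a Lyapunov drift. Duffield [5] studies tail exponents in polling models. Foley and McDonald [6] describe how two exhaustively served queues can overflow along a spiral of growing visits. We borrow both drift minimisation and the spiral.

A control region behaves differently from a buffer, however. Undelayed vehicles need no room in it, however many there are. On the other hand, the safety distance in [8] does not shrink at low speed, so delaying the head of a dense stream slows the whole stream at once. A single clearance time can thus make an arbitrarily long region overflow. We deal with this by giving each lane a clock that stops while the lane is served.

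Our contribution is three-fold. All results hold under the assumptions of Section 2 and concern the exponential decay rate for long regions. Firstly, we find an explicit rate $\gamma^*$ that no schedule and no trajectories can beat. Secondly, we construct online controllers with closed-form trajectories whose rates approach $\gamma^*$. Thirdly, we prove that exhaustive service has rate at most $\gamma^*/2$, and we find its exact rate for two lanes. The constant $1/2$ is attained, and the ratio of the two rates can be arbitrarily large.

Section 2 describes the model. Sections 3 and 4 present the platoon-forming and speed-profiling algorithms, and Section 5 states the results. The proofs are in the appendices.

## 2 Intersection Access Control System

There are $n\ge2$ mutually conflicting lanes and finitely many vehicle types. All types have maximum speed $v$. Let $a_{\min}>0$ be the smallest of their acceleration and deceleration limits, and put $w=v/a_{\min}$.

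A vehicle of type $q$ following one of type $p$ needs a time separation $\tau_{p,q}>0$ in the same lane, and $\tau^{\ell,\ell'}_{p,q}>0$ if the lanes $\ell,\ell'$ differ. Let $\sigma$ and $\tau_{\min}$ be the largest and smallest of all these separations.

Arrivals follow [8, Section 5.1]. The lanes are independent, and we omit the lane index where possible. Within a lane the types are i.i.d. with probabilities $f_q$, and types of probability zero are ignored. Write $\tau_k$ for the separation between vehicles $k$ and $k+1$. The free-flow arrival times at the intersection are
$$t_{a,1}=E_0,\qquad t_{a,k+1}=t_{a,k}+\max(\tau_k,E_k),$$
with independent exponential variables $E_k$ of rate $\lambda_\ell>0$. The load $\rho_\ell$ is the mean separation divided by the mean inter-arrival time.

**Assumption 2.1.** The total load $\rho=\sum_\ell\rho_\ell$ is less than one.

**Assumption 2.2.** There are numbers $\alpha_p,\beta_q\ge0$ with $\tau_{p,q}\le\alpha_p+\beta_q\le\tau_{p,q}^{\ell,\ell'}$ for all $p,q$ and all $\ell\ne\ell'$.

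**Remark 2.1.** Assumption 2.2 ensures that switching lanes cannot save time. The formulas of [8, Appendix C] satisfy it whenever their tolerance is at most the width of the intersection (1 m and 8 m there). Take $\alpha_p$ to be the response time plus the time needed to cover the vehicle's length and the tolerance. Take $\beta_q$ to be half the braking time of type $q$.

**Definition 1 (Safe plan).** Crossing times $t_{f,k}\ge t_{a,k}$ form a *safe schedule* if $t_{f,k+1}\ge t_{f,k}+\tau_k$ in each lane, and successive crossings from different lanes respect their separation. A *safe plan* also gives each vehicle a trajectory $x_k:\mathbb R\to\mathbb R$ such that:

- the speed lies in $[0,v]$ and changes within the vehicle's acceleration and deceleration limits;
- $x_k(t)=v(t-t_{a,k})$ for all sufficiently early $t$, and $x_k(t)=v(t-t_{f,k})$ for $t\ge t_{f,k}$;
- $x_k(t)-x_{k+1}(t)\ge v\tau_k$ for all $t$.

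The control region of lane $\ell$ has length $vb_\ell T$. The numbers $b_\ell>0$ are fixed, and the scale $T$ will be large.

**Definition 2 (Unsuitable proportion).** A vehicle in lane $\ell$ is *unsuitable* if it leaves its free-flow trajectory before reaching position $-vb_\ell T$. Consider the fraction of unsuitable vehicles among those with $t_{a,k}\le t$. The *unsuitable proportion* is at least a given number if the lower limit of this fraction as $t\to\infty$ is. It is at most that number if the upper limit is. The proportion within one lane is defined likewise.

**Gap time.** In a given lane, put
$$S_k=\sum_{i<k}\tau_i,\qquad g_k=t_{a,k}-S_k,\qquad h_k=t_{f,k}-S_k.$$
The *gap time* $g_k$ is the total spare headway ahead of vehicle $k$. In a safe schedule, both $g_k$ and $h_k$ are non-decreasing and $g_k\le h_k$.

Vehicles with equal gap time form a *bunch*. The *length* of a bunch or platoon is the sum of its members' $\tau_k$. Let $Z(y)$ be the total length of the bunches with gap time at most $y$. Removing the busy periods of an on-off source in this way is a standard device; see Kella and Whitt [9].

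A schedule determines the served work and the *clock* of the lane:
$$D(t)=\sum_k\min\{(t-t_{f,k})^+,\tau_k\},\qquad G(t)=t-D(t).$$
The clock stands at $h_k$ during $[t_{f,k},t_{f,k}+\tau_k]$ and runs at unit speed otherwise. We write $A(t)$ for the function $D(t)$ with each $t_{f,k}$ replaced by $t_{a,k}$.

**The critical rate.** For each lane, define matrices indexed by types:
$$R_{pq}(\theta)=f_q(1-e^{-\lambda\tau_{p,q}})e^{\theta\tau_{p,q}},\qquad Q_{pq}(\theta)=f_qe^{(\theta-\lambda)\tau_{p,q}}.$$
Let $\operatorname{sp}$ denote the spectral radius, let $\bar\theta>0$ solve $\operatorname{sp}R(\bar\theta)=1$, and set
$$K(\theta)=\lambda\Big(\operatorname{sp}\big[(I-R(\theta))^{-1}Q(\theta)\big]-1\Big),\qquad\theta<\bar\theta .$$
By Lemma A.1, $K_\ell$ is a strictly convex increasing bijection from $[0,\bar\theta_\ell)$ onto $[0,\infty)$, with $K'_\ell(0)=\rho_\ell/(1-\rho_\ell)$. Every $z\ge0$ therefore splits uniquely as
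$$z=\theta_\ell(z)+\kappa_\ell(z),\qquad \kappa_\ell(z)=K_\ell(\theta_\ell(z)).$$
Both parts increase with $z$. The function $\theta_\ell$ is concave and bounded, and $\kappa_\ell$ is strictly convex with $\kappa'_\ell(0)=\rho_\ell$.

Hence, for each set $J$ of at least two lanes, there is exactly one $z_J>0$ with
$$\sum_{\ell\in J}\kappa_\ell(z_J)=z_J. \tag{1}$$
The sum $\sum_{\ell\in J}\kappa_\ell(z)$ is below $z$ on $(0,z_J)$ and above $z$ on $(z_J,\infty)$. We define
$$\boxed{\ \gamma_J=\sum_{\ell\in J}b_\ell\,\theta_\ell(z_J),\qquad \gamma^*=\min_{|J|\ge2}\gamma_J.\ }$$
Single lanes do not appear, because a lane on its own never needs to be delayed.

## 3 Platoon-forming Algorithms

### 3.1 Exhaustive service

The algorithm of [8, Section 3] applies the following rules when vehicle $i$ crosses.

1. If $t_{a,i+1}\le t_{f,i}+\tau_i$, vehicle $i+1$ joins the platoon and crosses at $t_{f,i}+\tau_i$.
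2. Otherwise, the next lane in cyclic order with a waiting vehicle is served, after the required separation. A vehicle is *waiting* from $t_{a,k}$ until it crosses.
3. If nobody is waiting, the vehicle that can cross earliest goes next, as early as it can.

The first arrival crosses without delay. The condition in rule 1 says that $g_{i+1}\le h_i$. So the platoon with head $i$ consists of all $k\ge i$ with $g_k\le h_i$.

### 3.2 Balancing service

Call vehicle $k$ *registered* at time $t$ if $g_k\le G(t)+\sigma$. The registered work that remains in lane $\ell$ is
$$P_\ell(t)=Z_\ell(G_\ell(t)+\sigma)-D_\ell(t)\ \ge0 .$$
It measures the stream that would be affected if the lane were blocked for another $\sigma$ seconds.

The algorithm has parameters $\gamma_0\in(0,\gamma^*)$ and $\Delta,B,M>0$. Put $\hat z=\max_Jz_J$ and $\hat\theta_\ell=\theta_\ell(\hat z)$. Let $\vartheta(P)$ be the Euclidean projection of $P/M$ onto
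$$\Theta=\{\eta\in\mathbb R^n:\ 0\le\eta_\ell\le\hat\theta_\ell\text{ for all }\ell,\ \ \eta\cdot b\le\gamma_0\}.$$

**Algorithm 1.** Starting at time $-\sigma$, divide time into frames $[t_m,t_{m+1})$.

1. At $t_m$, compute $\vartheta=\vartheta(P(t_m))$. Select for this frame a lane $j$ that maximises $\vartheta_j+K_j(\vartheta_j)$.
2. End the frame after $\Delta$ seconds, or earlier as soon as the bunches registered since $t_m$ in all lanes have total length greater than $B$.
3. Let vehicle $k$ cross at the first time $t\ge\max(t_{a,k},\,t_{f,k-1}+\tau_{k-1})$ such that its lane is selected throughout $[t-\sigma,t]$. For $k=1$ the second term is omitted.

Crossings from different lanes are at least $\sigma$ apart, so all separations are respected.

**Implementation.** The algorithm favours lanes whose registered work is large relative to their region. Step 2 lets it react to a long bunch while there is still time to clear the intersection. It uses the arrival parameters, the registered vehicles and the type of the next vehicle in each lane. It does not use $T$.

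## 4 Speed-profiling Algorithm

We need trajectories for an arbitrary safe schedule. Put
$$c_k(t)=\min\{\max(G(t),g_k),h_k\},\qquad x_k(t)=v\Big(t-S_k-\frac1w\int_t^{t+w}c_k(u)\,du\Big). \tag{2}$$
This is a moving average of a stop-and-go motion, a smoothing method familiar from robotics [2]. It requires the schedule only $w$ seconds ahead.

We say that vehicle $i$ *holds* vehicle $k$ of the same lane if $i\le k$ and $g_k<h_i$. In that case, the crossing time of $i$ forces $k$ to be delayed. The following proposition characterises the region that a schedule needs, up to $vw$ metres.

**Proposition 4.1 (Required length).** Fix a safe schedule and a lane $\ell$.

(a) If $i$ holds $k$ and $S_k-S_i>b_\ell T$, then $k$ is unsuitable in every safe plan with this schedule.

(b) The trajectories (2) give a safe plan. In this plan, $k$ is unsuitable only if it is held by some $i$ with $S_k-S_i>b_\ell T-w$.

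## 5 Analysis

Throughout, the model of Section 2 and Assumptions 2.1 and 2.2 are in force.

### 5.1 Best possible use of the control region

**Theorem 5.1 (Lower bound).** Let $\gamma>\gamma^*$, and let $T$ be sufficiently large. Almost surely, every safe plan has unsuitable proportion at least $e^{-\gamma T}$. This includes plans chosen with knowledge of all arrivals.

**Theorem 5.2 (Attainability).** Let $0<\gamma<\gamma^*$. There are parameters, independent of $T$, for which Algorithm 1 and the trajectories (2) almost surely form a safe plan. For every sufficiently large $T$, its unsuitable proportion is almost surely at most $e^{-\gamma T}$.

Thus the least scale $T$ at which a target proportion $\varepsilon$ can be met is asymptotic to $\log(1/\varepsilon)/\gamma^*$ as $\varepsilon\to0$.

### 5.2 Comparison with exhaustive service

**Theorem 5.3 (Exhaustive service).** Consider the schedule of Section 3.1.

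(a) Let $\gamma>\gamma^*/2$, and let $T$ be sufficiently large. Almost surely, the unsuitable proportion is at least $e^{-\gamma T}$, whichever safe trajectories are used.

(b) Let $n=2$, and let $(\theta_1,\theta_2)$ be the positive solution of $\theta_1=K_2(\theta_2)$, $\theta_2=K_1(\theta_1)$. Use the trajectories (2), or any safe trajectories that are always at least as far forward. Then the unsuitable proportion in lane $\ell$ is almost surely $\exp(-(b_\ell\theta_\ell+o(1))T)$, whereas $\gamma^*=b_1\theta_1+b_2\theta_2$.

By [8, Appendix B.2], the closed-form trajectories of that paper are at every instant at least as far forward as any other safe trajectories for the same platoon. Part (b) therefore applies to them. We make three observations.

1. In the limit of small target proportions, all regions needed by exhaustive service can be at least halved simultaneously.

2. For two lanes, write $p_1,p_2$ for the lane proportions under exhaustive service. On the exponential scale, the overall proportion is $\max(p_1,p_2)$ and the best possible one is $p_1p_2$. Exhaustive service moves the whole backlog into one region at a time, while balancing service can fill both.

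3. For two lanes with $b_1=b_2$, the ratio of the rates is $(\theta_1+\theta_2)/\min(\theta_1,\theta_2)$. It equals 2 for identical lanes, so part (a) is sharp. In general, put $z=\theta_1+\theta_2$. Strict convexity gives $\theta_1=\kappa_2(z)>\rho_2z$ and $\theta_2=\kappa_1(z)>\rho_1z$. If $\rho_1\ge1/2$, the ratio therefore lies between $1/(1-\rho_1)$ and $1/\rho_2$. In particular it can be arbitrarily large.

For the two high-load scenarios of [8, Section 5.2.2], with regions of equal length, this gives:

| Scenario | $\rho_1$ | $\rho_2$ | Limiting ratio of exhaustive to optimal length |
|---|---|---|---|
| Symmetric | 0.4956 | 0.4956 | 2 |
| Asymmetric | 0.8997 | 0.0895 | between 9.9 and 11.2 |

## 6 Conclusion

In the model of [8], the optimal decay rate of the unsuitable proportion is $\gamma^*$, and exhaustive service loses at least half of it. The loss comes from the schedule: the simple trajectories (2) are enough to approach the optimum.

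These statements concern exponents. Clearance times and acceleration limits enter the subexponential factors, which we have not determined and which may matter at moderate targets. We make no claim about mean delay, and balancing service may stop a vehicle several times. The exact rate of exhaustive service for three or more lanes is also not determined here.

## A The arrival process

Below, $c$ and $C$ denote positive deterministic constants that do not depend on $T$ and may change from line to line.

The *phase* of a lane at gap time $y$ is the type of the first vehicle with $g_k>y$. After a vehicle of type $p$, the next one has type $q$ with probability $f_q$. It belongs to the same bunch with probability $1-e^{-\lambda\tau_{p,q}}$. Otherwise its gap time is larger by an independent exponential variable of rate $\lambda$. Bunches thus occur at the points of a Poisson process, and $Z$ with its phase is a Markov additive process.

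To *expose* a lane up to $y$ is to reveal its bunches and phases on $[0,y]$. We always expose lanes progressively, deciding whether to continue from what has already been revealed. By memorylessness, the unexposed parts are then conditionally independent copies of the processes $Z_\ell$, started in the current phases. The next lemma will be applied in this conditional sense.

**Lemma A.1.** The function $K$ has the properties stated in Section 2. For every initial phase, the following hold.

(a) $\mathbb E e^{\theta Z(y)}\le Ce^{yK(\theta)}$ for all $y\ge0$, uniformly over $\theta$ in a compact subset of $[0,\bar\theta)$.

(b) If $0<\theta<\bar\theta$ and $\mu=K'(\theta)$, then as $y\to\infty$,
$$\mathbb P\big(Z(y)\ge\mu y+2\sigma\big)\ge e^{-y(\theta\mu-K(\theta))-o(y)}.$$

*Proof.* The positive matrix $H=\sum_{k\ge0}R^kQ$ is the joint transform of the length of a bunch and the next phase. Starting from phase $p$, we therefore have
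$$\mathbb Ee^{\theta Z(y)}=\big(e^{\lambda y(H(\theta)-I)}\mathbf 1\big)_p .$$
By the Perron–Frobenius theorem [4], the spectral radius of a positive matrix is a simple eigenvalue with a positive eigenvector. Comparing $\mathbf 1$ with this eigenvector bounds the expectation above and below by constant multiples of $e^{yK(\theta)}$. This proves (a). Simplicity also makes $K$ analytic.

The entries of $H$ are log-convex and strictly increasing, and they diverge as $\theta\uparrow\bar\theta$. The spectral radius of a positive matrix with log-convex entries is log-convex [10]. A strictly increasing log-convex function is strictly convex. Hence $K$ is strictly convex, increasing, and divergent at $\bar\theta$.

Since $H(0)$ is stochastic, $K(0)=0$. Differentiability at zero and the law of large numbers give $K'(0)=\lim Z(y)/y=\rho_\ell/(1-\rho_\ell)$.

The limiting logarithmic moment generating function of $Z$ equals $K$ below $\bar\theta$ and is infinite elsewhere. It is lower semicontinuous and essentially smooth. By the Gärtner–Ellis theorem [3, Theorem 2.3.6], $Z(y)/y$ satisfies a large deviation principle whose rate function is its Legendre transform. Apply the lower bound to $(\mu+\epsilon,\infty)$ and let $\epsilon\downarrow0$ to obtain (b). ∎

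We also use the martingale strong law [7, Theorem 2.18]. It implies that, if an adapted sequence $X_m$ is bounded in $L^p$ for some $p>1$, then almost surely
$$\sum_{m<N}\big(X_{m+1}-\mathbb E[X_{m+1}\mid\mathcal F_m]\big)=o(N). \tag{3}$$

**Lemma A.2.** Let $W_m\ge0$ be adapted, with $\mathbb EW_0<\infty$ and $\mathbb E[W_{m+1}\mid\mathcal F_m]\le W_m/2+C$. For $0<r<1$, almost surely
$$\limsup_{N\to\infty}\frac1N\sum_{m\le N}W_m^r\le\frac{C^r}{1-2^{-r}}.$$

*Proof.* The means $\mathbb EW_m$ are bounded, so (3) applies to $W_m^r$. Jensen's inequality gives $\mathbb E[W^r_{m+1}\mid\mathcal F_m]\le2^{-r}W_m^r+C^r$. Sum over $m$ and rearrange. ∎

## B Speed-profiling algorithm: safety and required length

*Proof of Proposition 4.1.* (a) At time $t_{f,i}$, safety requires $x_k\le-v(S_k-S_i)<-vb_\ell T$. The free-flow position of $k$ at that time is $-v(S_k-S_i)+v(h_i-g_k)$, which is strictly larger. So $k$ has left free flow while still upstream of the region.

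(b) The function $c_k$ has slope 0 or 1 almost everywhere, and
$$\dot x_k(t)=v\Big(1-\frac{c_k(t+w)-c_k(t)}w\Big).$$
Hence $0\le\dot x_k\le v$ and $|\ddot x_k|\le v/w=a_{\min}$. We have $c_k=g_k$ at early times and $c_k=h_k$ from $t_{f,k}$ onward, which gives the boundary conditions. The inequality $c_{k+1}\ge c_k$ gives $x_k-x_{k+1}\ge v\tau_k$.

If nobody holds $k$, then $h_k=g_k$ and $k$ never slows down. Otherwise let $i$ be the first vehicle holding $k$, so that $h_{i-1}\le g_k<h_i$, where $h_0=-\infty$. Then $G(S_i+g_k)=g_k$. Vehicle $k$ is therefore in free flow until time $S_i+g_k-w$, when its position is $-v(S_k-S_i+w)$. ∎

## C The lower bound

For a set $J$ of lanes, abbreviate $z=z_J$, $\theta_\ell=\theta_\ell(z)$, $\kappa_\ell=\kappa_\ell(z)$ and $\mu_\ell=K'_\ell(\theta_\ell)$. Equation (1) and strict convexity give
$$\theta_\ell=\sum_{k\in J\setminus\{\ell\}}\kappa_k,\qquad\theta_\ell\mu_\ell>\kappa_\ell. \tag{4}$$

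*Proof of Theorem 5.1.* Choose $J$ with $\gamma_J=\gamma^*$. For $\ell\in J$ put $\pi_\ell=\mu_\ell/(1+\mu_\ell)$. By (4), $\pi_\ell>\kappa_\ell/z$, so $\sum_J\pi_\ell>1$. For $u>0$ set
$$d_\ell=\pi_\ell(u+b_\ell)-b_\ell,\qquad y_\ell=u-d_\ell>0,$$
and note that $\mu_\ell y_\ell=b_\ell+d_\ell$. Given $\epsilon>0$, choose $u$ so that $\sum_Jd_\ell=u+\epsilon$.

Divide time into windows of length $(u+\max_\ell b_\ell+1)T$. Call the window starting at $t_0$ *crowded* if
$$A_\ell\big(t_0+(u+b_\ell)T\big)-A_\ell(t_0)\ge(b_\ell+d_\ell)T\quad\text{for all }\ell\in J. \tag{5}$$

**1. Frequency of crowded windows.** Expose lane $\ell$ up to $y_0=t_0-A_\ell(t_0)$. This reveals all its arrivals up to $t_0$, and $A_\ell(t_0)\le Z_\ell(y_0)$. Suppose that
$$Z_\ell(y_0+y_\ell T)-Z_\ell(y_0)\ge\mu_\ell y_\ell T .$$
Then (5) holds for this lane. Indeed, if it failed, then $t_1=t_0+(u+b_\ell)T$ would satisfy $t_1-A_\ell(t_1)>y_0+y_\ell T$. This forces $A_\ell(t_1)\ge Z_\ell(y_0+y_\ell T)$, which implies (5) after all.

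By Lemma A.1(b), the window is crowded with conditional probability at least $e^{-\Lambda T-o(T)}$, where
$$\Lambda=\sum_Jy_\ell(\theta_\ell\mu_\ell-\kappa_\ell)=\sum_J\big[\theta_\ell(b_\ell+d_\ell)-\kappa_\ell(u-d_\ell)\big]=\gamma^*+z\epsilon .$$
By (3), the same bound holds almost surely for the long-run frequency of crowded windows.

**2. Capacity of an interval.** Consider all same-lane pairs $(i,i+1)$ that both cross in a given time interval. We claim that their separations sum to at most the length of the interval.

If nobody crosses between $i$ and $i+1$, charge $\tau_i$ to the time between them. Otherwise, let $p$ and $q$ be their types. Charge $\alpha_p$ to the lane switch after $i$, and $\beta_q$ to the lane switch before $i+1$. By Assumption 2.2, this covers $\tau_i$ and no switch is overcharged. The claim follows.

**3. A crowded window contains an unsuitable vehicle.** Suppose that all vehicles arriving in a crowded window are suitable. For $\ell\in J$, let $e$ and $k$ be the first and last vehicles of the lane arriving in $[t_0,t_0+(u+b_\ell)T]$. By (5),
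$$S_k-S_e\ge(b_\ell+d_\ell)T-2\sigma .$$
Every $i\le k$ with $t_{f,i}>t_0+uT$ satisfies $S_k-S_i\le b_\ell T$. Otherwise $g_k<t_0+uT-S_i<h_i$, and $k$ would be unsuitable by Proposition 4.1(a).

It follows that the pairs of this lane crossing in $[t_0,t_0+uT]$ have total separation at least $d_\ell T-3\sigma$. Step 2 now gives $(u+\epsilon)T-3n\sigma\le uT$, which is false for large $T$.

The total arrival rate is a finite constant. So every safe plan has unsuitable proportion at least $cT^{-1}e^{-(\gamma^*+z\epsilon)T-o(T)}$. Taking $\epsilon$ small completes the proof. ∎

## D Balancing service

### D.1 Choice of the lane

The first lemma shows that, below the critical rate, some lane always offers a negative drift.

**Lemma D.1.** Let $\eta\ne0$ satisfy $0\le\eta_\ell<\bar\theta_\ell$ for all $\ell$, and $\eta\cdot b<\gamma^*$. Then
$$\sum_\ell K_\ell(\eta_\ell)<\max_j\big(\eta_j+K_j(\eta_j)\big).$$

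*Proof.* Call the right-hand side $z>0$, and suppose that the inequality fails. The numbers $k_\ell=K_\ell(\eta_\ell)$ satisfy $0\le k_\ell\le\kappa_\ell(z)$ and $\sum k_\ell\ge z$.

The function $\sum b_\ell K_\ell^{-1}(k_\ell)$ is increasing and concave. So $\eta\cdot b$ is at least its value at some vertex of the polytope
$$\Big\{k:\ 0\le k_\ell\le\kappa_\ell(z),\ \sum_\ell k_\ell=z\Big\}.$$
At a vertex, there are a set $J$ and a lane $j\notin J$ such that $k_\ell=\kappa_\ell(z)$ on $J$ and $k_\ell=0$ outside $J\cup\{j\}$. The set $J$ is non-empty because $\kappa_j(z)<z$.

The bounds $0\le k_j\le\kappa_j(z)$ say that $z_{J\cup\{j\}}\le z\le z_J$, where $z_J=\infty$ if $|J|=1$. The value at the vertex is $\varphi(z)$, with
$$\varphi(\zeta)=\sum_{\ell\in J}b_\ell\theta_\ell(\zeta)+b_jK_j^{-1}\Big(\zeta-\sum_{\ell\in J}\kappa_\ell(\zeta)\Big).$$
On the stated interval, $\varphi$ is concave and non-negative. It equals $\gamma_{J\cup\{j\}}$ at the left endpoint, and $\gamma_J$ at the right endpoint if that is finite. If the interval is a half-line, concavity and non-negativity make $\varphi$ non-decreasing. In both cases $\eta\cdot b\ge\varphi(z)\ge\gamma^*$, a contradiction. ∎

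Our Lyapunov function is a smoothed support function, in the manner of Nesterov [13]:
$$\Phi(P)=\max_{\eta\in\Theta}\Big(\eta\cdot P-\frac M2|\eta|^2\Big).$$
The maximiser is $\vartheta(P)$. The function $\Phi$ is non-negative and non-decreasing in each coordinate. For $d\in\mathbb R^n$ and $Y\ge0$,
$$\Phi(P+d)\le\Phi(P)+\vartheta(P)\cdot d+\frac{|d|^2}{2M},\qquad \Phi(P+Y)\le\Phi(P)+\hat\theta\cdot Y. \tag{6}$$
For the first bound, note that the objective at $\eta$ is at most $\Phi(P)-\frac M2|\eta-\vartheta(P)|^2$; then add $\eta\cdot d$ and maximise. The second follows from $\eta\le\hat\theta$.

**Lemma D.2.** Let $P\ge0$ and $\vartheta=\vartheta(P)$, and let $j$ be the selected lane.

(a) Every $\ell\ne j$ satisfies $P_\ell\le b_\ell\Phi(P)/\gamma_0+M\hat\theta_\ell$.

(b) There is $\delta>0$, independent of $P,\Delta,B,M$, such that $\max_\ell P_\ell\ge M$ implies
$$\vartheta_j-\sum_{\ell\ne j}K_\ell(\vartheta_\ell)\ge\delta\quad\text{and}\quad P_j\ge M\delta .$$

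*Proof.* The optimality conditions for the projection give a multiplier $\nu\ge0$ with
$$\vartheta_\ell=\min\{(P_\ell/M-\nu b_\ell)^+,\hat\theta_\ell\},\qquad \nu(\vartheta\cdot b-\gamma_0)=0 .$$
Thus $P_\ell\ge M(\nu b_\ell+\vartheta_\ell)$ whenever $\vartheta_\ell>0$. It follows that $\Phi(P)\ge M\nu\,\vartheta\cdot b=M\nu\gamma_0$.

(a) If $\vartheta_\ell=\hat\theta_\ell$, the selection rule forces $\vartheta_j=\hat\theta_j$. Then $\vartheta\cdot b\ge\gamma_{\{j,\ell\}}>\gamma_0$, which is impossible. So $\vartheta_\ell<\hat\theta_\ell$, and hence $P_\ell<M\nu b_\ell+M\hat\theta_\ell$. This gives (a).

(b) Considering $\nu=0$ and $\nu>0$ separately, we find
$$\max_\ell\vartheta_\ell\ge c_0:=\min\Big\{1,\ \min_\ell\hat\theta_\ell,\ \gamma_0\Big/\sum_\ell b_\ell\Big\}.$$
On the compact set $\{\eta\in\Theta:\max_\ell\eta_\ell\ge c_0\}$, the inequality of Lemma D.1 holds with a uniform margin $\delta>0$. This is the first claim. It implies $\vartheta_j\ge\delta$, and hence the second. ∎

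### D.2 Drift and unsuitable vehicles

Write $\Phi_m=\Phi(P(t_m))$. Let $\mathcal F_m$ record the exposure of each lane up to $G_\ell(t_m)+\sigma$.

**Lemma D.3.** The parameters $\Delta,B,M$ can be chosen so that
$$\mathbb E[e^{\Phi_{m+1}}\mid\mathcal F_m]\le\tfrac12e^{\Phi_m}+C.$$

*Proof.* Let $Y_\ell$ be the increase of $Z_\ell$ over the next $\Delta$ units of unexposed gap time. No clock gains more than $\Delta$ in a frame, so $P(t_{m+1})\le P(t_m)+Y$.

Let $C_0$ be a constant for Lemma A.1(a) that is valid on $[0,\hat\theta_\ell]$ in every lane. Choose, in this order:

- $\Delta\ge\sigma$ with $C_0^ne^{1+\sigma\hat z-\delta\Delta}\le1/4$;
- $B$ with $\mathbb E[e^{\hat\theta\cdot Y};\ \sum_\ell Y_\ell>B]\le1/4$ for all initial phases;
- $M\ge\max\{(B+\Delta)^2,\Delta/\delta\}$.

If $\max_\ell P_\ell(t_m)<M$, the claim follows from the second bound in (6). Otherwise Lemma D.2(b) applies, and the selected lane has $P_j(t_m)\ge\Delta$.

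We claim that its clock gains at most $\sigma$ in this frame. If not, there is a time $t$ in the frame at which the clock is running and $G_j(t)>G_j(t_m)+\sigma$. In particular $t>t_m+\sigma$. The first vehicle $i$ that has not crossed by $t$ satisfies
$$S_i=D_j(t)<D_j(t_m)+\Delta\le Z_j(G_j(t_m)+\sigma).$$
Hence $g_i\le G_j(t_m)+\sigma<t-S_i$, that is, $t_{a,i}<t$. By step 3 of the algorithm, $i$ would have crossed by $t$. This contradiction proves the claim.

On the event $\sum_\ell Y_\ell\le B$, the frame lasts exactly $\Delta$. By the claim, $P(t_{m+1})\le P(t_m)+d$, where
$$d_\ell=Y_\ell\quad(\ell\ne j),\qquad d_j=Y'_j-(\Delta-\sigma),$$
and $Y'_j$ is the increase of $Z_j$ over the next $\sigma$ unexposed units. On this event, $|d|\le B+\Delta$. Lemmas A.1(a) and D.2(b) give
$$\mathbb E[e^{\vartheta\cdot d}\mid\mathcal F_m]\le C_0^n\exp\Big(\Delta\sum_{\ell\ne j}K_\ell(\vartheta_\ell)+\sigma K_j(\vartheta_j)-(\Delta-\sigma)\vartheta_j\Big)\le C_0^ne^{\sigma\hat z-\delta\Delta}.$$
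Use the first bound in (6) on this event and the second on its complement. Each contributes at most $e^{\Phi_m}/4$. ∎

*Proof of Theorem 5.2.* Take $\gamma_0\in(\gamma,\gamma^*)$ and the parameters of Lemma D.3. Choose $r'<r<1$ with $r'\gamma_0>\gamma$.

**1. The backlog is small.** Every completed frame lasts $\Delta$ or registers more than $B$ of work. The work registered by time $t$ is at most $\sum_\ell Z_\ell(t+\sigma)$. So, almost surely, at most $Ct$ frames start by time $t$, for all large $t$.

Lemma A.2 gives $e^{r\Phi_m}=O(m)$. Since $\Phi(P)\ge c\max_\ell P_\ell-C$, we obtain $P_\ell(t_m)=O(\log m)$. A waiting vehicle $k$ is registered, because $G(t)\ge t-S_k\ge g_k$. Hence $O(\log m)$ vehicles are waiting at $t_m$. In particular every vehicle crosses, and the plan is safe by Proposition 4.1(b).

**2. Charging unsuitable vehicles to frames.** An unsuitable vehicle $k$ in lane $\ell$ is held by some $i$ with $S_k-S_i>b_\ell T-w$. Let $u$ be the start of the maximal period of selection of lane $\ell$ in which $i$ crosses.

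The first vehicle of this period crosses at its arrival time or at $u+\sigma$. Each later vehicle $e$ has $h_e=\max(g_e,h_{e-1})$. By induction, $h_i\le\max(g_i,G_\ell(u)+\sigma)$. Since $g_i\le g_k<h_i$, we conclude that
$$g_k<G_\ell(u)+\sigma .$$
So $k$ was registered strictly before $u$. This excludes $u=-\sigma$. Thus $u=t_{m+1}$ for some frame $m$ in which $\ell$ was not selected, and we charge $k$ to that frame.

At most $B$ of work is registered during $(t_m,u)$. Therefore
$$D_\ell(t_m)\le S_i\le S_k\le D_\ell(t_m)+P_\ell(t_m)+B .$$
It follows that at most $1+(P_\ell(t_m)+B)/\tau_{\min}$ vehicles of lane $\ell$ are charged to frame $m$. None are charged unless $P_\ell(t_m)+B>b_\ell T-w$. By Lemma D.2(a), the total charge of the frame is at most
$$C(1+\Phi_m)\,\mathbf 1\{\Phi_m\ge\gamma_0T-C\}\le Ce^{r\Phi_m}e^{-r'\gamma_0T}.$$

**3. Summing the charges.** By step 1, all but $O(\log t)$ of the vehicles arriving by $t$ cross before the next frame starts. The unsuitable ones among these are charged to frames that start by $t$. Lemma A.2 therefore bounds the unsuitable proportion by $Ce^{-r'\gamma_0T}$, which is at most $e^{-\gamma T}$ for large $T$. ∎

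## E Exhaustive service

In this appendix, $t_m$ is the start and $L_m$ the length of the $m$-th platoon over all lanes. Call vehicle $k$ *reached* at time $t$ if $g_k\le G(t)$. Let $\mathcal F_m$ record the exposure of each lane up to $G_\ell(t_m)$. We use three facts.

**(F1)** *If a lane has a reached vehicle belonging to a platoon that has not started, then the lane has a waiting vehicle.* The head $i$ of its next platoon satisfies $h_{i-1}<g_i\le G(t)$. Hence $G(t)=t-S_i$, and so $t_{a,i}\le t$.

**(F2)** *Either $t_{m+1}\le t_m+L_m+\sigma$, or $t_{m+1}$ is the earliest arrival time among the vehicles of all later platoons.* This follows from rules 2 and 3.

**(F3)** *Almost surely, at least $ct$ platoons start by time $t$, for all large $t$.* The next bunch in the lane of platoon $m$ arrives at $t_m+L_m+\xi_m$, where $\xi_m$ is exponential given $\mathcal F_m$. By (F2), $t_{m+1}\le t_m+L_m+\sigma+\xi_m$. The intervals $[t_m,t_m+L_m]$ cover at most $\sum_\ell A_\ell(t)=(\rho+o(1))t$ of $[0,t]$. So the terms $\sigma+\xi_m$ with $t_m\le t$ sum to at least $(1-\rho-o(1))t$. Now apply (3) to the $\xi_m$.

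### E.1 A spiral of growing platoons

Fix a set $J$ of $s\ge2$ lanes and use the notation of (4). Label these lanes $1,\dots,s$ in cyclic order, and extend $\theta_j,\kappa_j,\mu_j$ periodically to $j\in\mathbb Z$. Consider the recursion
$$V_j=\mu_jI_j,\qquad I_j=V_{j-1}+\dots+V_{j-s+1}.$$
Advancing $s$ steps multiplies $(V_{j-1},\dots,V_{j-s+1})$ by a positive matrix. Its Perron eigenvector gives a positive solution on $\mathbb Z$ with $V_{j+s}=\chi V_j$ for some $\chi>0$. Define
$$\Gamma_j=\sum_{j-s<k<i\le j}\kappa_kV_i,\qquad \omega_j=\frac{V_j}{\Gamma_j}.$$
By (4),
$$\Gamma_j-\Gamma_{j-1}=\theta_jV_j-\kappa_jI_j=I_j(\theta_j\mu_j-\kappa_j)>0. \tag{7}$$
Since $\Gamma_{j+s}=\chi\Gamma_j$, we have $\chi>1$. Thus $V_j\to0$ as $j\to-\infty$. The sequence $\omega_j$ is periodic and does not change when $V$ is rescaled.

**Proposition E.1.** For $\ell\in J$ and any safe trajectories, the unsuitable proportion in lane $\ell$ is almost surely at least $\exp(-(b_\ell/\omega_\ell+o(1))T)$.

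*Proof.* Rescale so that $V_\ell=b_\ell$, and hence $\Gamma_\ell=b_\ell/\omega_\ell$. Given $\epsilon>0$, choose $N\ge2s$ such that $V_j\le\epsilon$ for all $j<-N+2s$. Condition on $\mathcal F_m$, and let $T$ be large.

**1. Starting the spiral.** In each lane of $J$, require the next unexposed bunch to occur within one unit of gap time and to have length at least $\epsilon T+2\sigma$. A bunch continues after each vehicle with probability at least $1-e^{-\lambda\tau_{\min}}$. So the requirement has probability at least $e^{-C(\epsilon T+1)}$, with $C$ independent of $\epsilon$. Call these bunches *marked*.

A marked bunch is served within a bounded number of platoons. Indeed, at most one new platoon of its own lane precedes it. If its lane has no crossing for $\sigma+1$ seconds, the bunch is reached, and (F1) and rule 2 bring service to the lane within a cycle. Moreover, platoons start at least $\tau_{\min}$ apart.

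Call the first platoon that contains a marked bunch *visit* $j_0$, where $j_0\in[-N,-N+s)$ labels its lane modulo $s$. Number the subsequent platoons from lanes of $J$ as visits $j_0+1,j_0+2,\dots$. We arrange that
$$\text{visit }j\text{ is on lane }j\text{ (mod }s)\text{ and has length at least }V_jT+2\sigma,\qquad j_0\le j\le\ell. \tag{8}$$

By the last crossing of visit $j_0$, every other clock has gained at least $\epsilon T\ge1$. All marked bunches are then reached. By (F1) and rule 2 they are served in cyclic order, so (8) holds for $j<j_0+s$.

**2. Continuing the spiral.** Let $j_0+s\le j\le\ell$. At the start of visit $j-s$, expose the next $I_jT$ units of gap time in its lane. Require them to contain at least $V_jT+2\sigma$ of work.

Assume (8) for the earlier visits. Each visit $i$ with $j-s<i<j$ takes at least $V_iT+\sigma$ from its first crossing to its last. The clock of lane $j$ is stopped for at most $\sigma$ of this time. By the last crossing of visit $j-1$, it has therefore passed the whole exposed stretch. Fact (F1) and rule 2 then give (8) for $j$.

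This also shows that each requirement concerns a stretch that was unexposed when the requirement was imposed. By Lemma A.1(b) and (7), all requirements hold with conditional probability at least
$$\exp\Big(-C\epsilon T-T\sum_{j\le\ell}I_j(\theta_j\mu_j-\kappa_j)-o(T)\Big)=e^{-(\Gamma_\ell+C\epsilon)T-o(T)}.$$

**3. Counting.** On this event, the head $i$ of visit $\ell$ holds all vehicles in the stretch exposed for that visit. The last of them has $S_k-S_i\ge b_\ell T+\sigma$, and is unsuitable by Proposition 4.1(a).

The construction involves at most $N_0$ platoons, where $N_0$ does not depend on $T$. Apply (3) to successive blocks of $N_0+1$ platoons, use (F3), and let $\epsilon\downarrow0$. ∎

The next inequality is the source of the factor two.

**Lemma E.2.** $\sum_{i=1}^s\theta_i\omega_i\ge2$.

*Proof.* Define the periodic sequence
$$F_j=\sum_{j-s<k<i\le j}\kappa_k\omega_i.$$
By (7), $\omega_i\ge V_i/\Gamma_j$ for $i\le j$. Hence $F_j\ge1$.

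Fix $i$, and let $j$ run from $i$ to $i+s-1$. The coefficient of $\omega_i$ in $F_j$ is $a_j=\kappa_{j+1}+\dots+\kappa_{i+s-1}$. We have $a_i=\theta_i$, $a_{i+s-1}=0$ and $a_{k-1}-a_k=\kappa_k$. Therefore
$$\sum_{j=i}^{i+s-1}(\kappa_j+\kappa_{j+1})a_j=\kappa_i\theta_i+\sum_{k=i+1}^{i+s-1}(a_{k-1}^2-a_k^2)=\kappa_i\theta_i+\theta_i^2=z\theta_i .$$
Multiplying by $\omega_i$ and summing over $i$ gives
$$z\sum_{i=1}^s\theta_i\omega_i=\sum_{j=1}^s(\kappa_j+\kappa_{j+1})F_j\ge2z. \qquad∎$$

*Proof of Theorem 5.3(a).* Choose $J$ with $\gamma_J=\gamma^*$, and a lane $\ell\in J$ that minimises $b_\ell/\omega_\ell$. By Lemma E.2,
$$\gamma^*=\sum_{i=1}^s\theta_ib_i\ge\frac{b_\ell}{\omega_\ell}\sum_{i=1}^s\theta_i\omega_i\ge\frac{2b_\ell}{\omega_\ell}.$$
This lane carries a positive fraction of all vehicles, so Proposition E.1 gives the result. ∎

### E.2 Two lanes

*Proof of Theorem 5.3(b).* For $J=\{1,2\}$, the equations in the theorem are equivalent to (1) with $z_J=\theta_1+\theta_2$. So $\gamma^*=b_1\theta_1+b_2\theta_2$. Also $\Gamma_j=\kappa_{j-1}V_j=\theta_jV_j$, so Proposition E.1 gives the lower bound on each lane's proportion. It remains to prove the upper bound.

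Put $P^0_\ell(t)=Z_\ell(G_\ell(t))-D_\ell(t)$, fix $r\in(0,1)$, and let
$$W_m=\exp\big(r\theta_1P^0_1(t_m)+r\theta_2P^0_2(t_m)\big).$$
Strict convexity gives
$$\delta_0:=\min\{r\theta_1-K_2(r\theta_2),\ r\theta_2-K_1(r\theta_1)\}>0 .$$

**1. One platoon.** Let platoon $m$ be on lane $j$, and let $o$ be the other lane. Then $P^0_j(t_m)=L_m$.

In the first case of (F2), at most $\sigma$ of this work remains at $t_{m+1}$. The clock of lane $j$ gains at most $\sigma$, and that of lane $o$ at most $L_m+\sigma$. In the second case, each $P^0_\ell(t_{m+1})$ is at most the length of the first bunch of that lane unexposed at $t_m$. This length has a finite exponential moment at $r\theta_\ell$. Lemma A.1(a) therefore gives
$$\mathbb E[W_{m+1}\mid\mathcal F_m]\le Ce^{-\delta_0L_m}W_m+C. \tag{9}$$

**2. Two platoons.** Put $X_m=\max_\ell P^0_\ell(t_m)$, and suppose that $X_m>\sigma$. Either $L_m=X_m$, or lane $o$ has a waiting vehicle by (F1), in which case $L_{m+1}\ge X_m$. Applying (9) twice yields
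$$\mathbb E[W_{m+2}\mid\mathcal F_m]\le Ce^{-\delta_0X_m}W_m+C .$$
When $X_m$ is bounded, so is $W_m$. Hence, in all cases, $\mathbb E[W_{m+2}\mid\mathcal F_m]\le W_m/2+C$. The first platoon is a single bunch, so the initial values have finite means. Lemma A.2 thus applies to the even and to the odd subsequence.

**3. Counting.** By rule 1, a vehicle can be held only by members of its own platoon. By Proposition 4.1(b), platoon $m$ on lane $\ell$ contains no unsuitable vehicle unless $L_m>b_\ell T-w$. Trajectories that are further forward leave free flow no earlier, so the same holds for them.

The platoon has at most $L_m/\tau_{\min}$ members, and $W_m\ge e^{r\theta_\ell L_m}$. Its number of unsuitable vehicles is therefore at most
$$CW_m^r\,e^{-r^3\theta_\ell b_\ell T}.$$
Each vehicle arriving by time $t$ belongs to a platoon that has started by then, or to one of the next two. For large $t$, there are at most $Ct$ such platoons. By Lemma A.2, the unsuitable proportion in lane $\ell$ is at most $Ce^{-r^3\theta_\ell b_\ell T}$. Letting $r\uparrow1$ completes the proof. ∎
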